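\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\gA}{\mathcal{A}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\wtO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\Reg}{\operatorname{Reg}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\title{Heavy-tailed Linear Bandits: Generic Adversaries,\\ Curvature, and the Exponent $\eps/(3\eps-2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

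\begin{document}
\maketitle

\begin{abstract}
When losses have only a bounded moment of order $\eps\in(1,2]$, the minimax regret of linear bandits grows as $T^{1/\eps}$. \citet{ZIL25} attain this rate against an adversary, together with logarithmic regret on stochastic instances that have a gap. On a rich arm set there is no usable gap, and only the rate $T^{1/\eps}$ remains. We ask whether this rate is typical.

For every $\eps<2$ it is not, even in the adversarial regime. Let an adversary fix any compact arm set and any sequence of mean loss vectors, and add to these vectors a single random shift, the same in every round. We give an algorithm whose expected regret is then $\wtO(T^{\eps/(3\eps-2)})$, and we prove that this exponent is optimal. The noise distributions may be chosen after the shift. The algorithm needs no knowledge of the shift, retains the best known worst-case guarantee, and attains the new exponent on almost every stochastic instance of every arm set. On the Euclidean ball no shift is needed: against adaptive adversaries confined to an unknown half-space away from the origin, the minimax regret is $\widetilde\Theta(dT^{\eps/(3\eps-2)})$. The main difficulty is that the clipping bias is polynomially larger than the regret we can afford in a round. We cancel it with the negative regret of a perturbed leader that favors recent observations.
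\end{abstract}

\section{Introduction}

In a heavy-tailed bandit problem, the learner knows only that each loss $\ell$ satisfies $\E|\ell|^\eps\le\sigma$ for some $\eps\in(1,2]$. The minimax regret then grows as $T^{1/\eps}$, both for multi-armed bandits \citep{BCL13} and for stochastic linear bandits \citep{SYKL18,TSJ25}. \citet{ZIL25} extended the linear theory to the adversarial regime. For $K$ arms in $\sR^d$ and $\sigma=1$, they obtain regret $\gO(\sqrt d\,(\log K)^{1-1/\eps}T^{1/\eps})$. They also give a best-of-both-worlds (BOBW) algorithm whose stochastic regret scales as $\Delta_{\min}^{-1/(\eps-1)}\log T$, where $\Delta_{\min}$ is the smallest gap.

The linear model is meant for large arm sets, and on these the second guarantee can be empty. On a regular $K$-gon every loss vector has $\Delta_{\min}=\gO(K^{-2})$, so the gap-dependent bound is no better than $T^{1/\eps}$ once $K\ge T^{1/4}$. For $\eps=2$ nothing is lost. On a sphere, regret of order $\sqrt T$ is unavoidable even for a loss vector drawn from a fixed Gaussian prior \citep{RT10}, so the typical instance is as hard as the worst one. This leads to our question:
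\begin{quote}
\emph{Under heavy tails, is there an arm set on which the typical instance, stochastic or adversarial, forces regret $T^{1/\eps}$? If not, what is the rate for typical instances?}
\end{quote}
We show that there is no such arm set when $\eps<2$, and that the answer to the second question is $T^{\eps/(3\eps-2)}$. For example, at $\eps=3/2$ the rate drops from $T^{2/3}$ to $T^{3/5}$. Our contributions are the following; see also Table~\ref{tab:main}.
\begin{itemize}
\item We give one algorithm with a regret bound for every loss sequence (Theorem~\ref{thm:main}). The bound measures how sensitive the best arm is to small changes in running averages of the loss vectors. Up to a constant, it never exceeds the worst-case bound of \citet{ZIL25}.
\item On every compact arm set, one random shift of an arbitrary loss sequence reduces the expected regret of this algorithm to $\wtO(T^{\eps/(3\eps-2)})$ (Theorem~\ref{thm:generic}). In the stochastic regime, this rate holds for Lebesgue-almost every loss vector (Corollary~\ref{cor:ae}).
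\item On the unit ball, the regret is $\wtO(dT^{\eps/(3\eps-2)})$ against any adaptive adversary whose loss vectors stay in a half-space away from the origin (Theorem~\ref{thm:ball}). A matching lower bound shows that this is optimal in both $d$ and $T$, and that the exponent for shifted adversaries cannot be improved (Theorem~\ref{thm:lower}).
\item For stochastic instances whose gaps grow as the $k$-th power of the distance to the best arm, we find the optimal exponent for every $k\ge2$. It is smaller than $1/\eps$ exactly when $k<\eps/(\eps-1)$ (Corollary~\ref{cor:growth} and Theorem~\ref{thm:lowerk}).
\end{itemize}

\begin{table}[t]
\caption{Regret for heavy-tailed linear bandits without a minimum gap. Here $\sigma=1$, $q=\eps/(\eps-1)$ and $k'=k/(k-1)$. Logarithmic factors are omitted, and rows marked $*$ show only the dependence on $T$. The last three rows are attained by one algorithm and have matching lower bounds.}\label{tab:main}
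\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Work}&\textbf{Arm set}&\textbf{Regime}&\textbf{Regret}\\\hline
\citet{TSJ25}&any&stochastic&$d^{3/2-1/\eps}\,T^{1/\eps}$\\\hline
\citet{ZIL25}&any (via a net)&adversarial&$d^{3/2-1/\eps}\,T^{1/\eps}$\\\hline\hline
Theorems~\ref{thm:generic} and \ref{thm:lower}&any&adversarial, one random shift$^*$&$T^{\eps/(3\eps-2)}$\\\hline
Theorems~\ref{thm:ball} and \ref{thm:lower}&unit ball&adversarial, in a half-space&$d\,T^{\eps/(3\eps-2)}$\\\hline
Corollary~\ref{cor:growth}, Theorem~\ref{thm:lowerk}&growth of order $k\ge2$&stochastic$^*$&$T^{\min\{q/(q+k'),\,1/\eps\}}$\\\hline
\end{tabular}
\end{table}

\subsection{Literature Review}

\paragraph{Heavy-tailed Linear Bandits}
The stochastic problem was introduced by \citet{MY16}, and \citet{SYKL18} found the exponent $1/\eps$. \citet{TSJ25} improved the dependence on $d$. They also give bounds that depend on the arm set, but in finite dimension the geometry affects only the factor in front of $T^{1/\eps}$. \citet{TF26} add corruptions to the stochastic model. We know of no earlier bound that improves the exponent $1/\eps$ under the moment condition alone without a minimum gap.

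\paragraph{Curvature}
With light tails, forced exploration gives $\sqrt T$ regret for stochastic bandits on strongly convex sets \citep{AAS09,RT10}. Our stochastic corollaries rest on the same principle, which turns out to beat the minimax rate when $\eps<2$. Curvature gives fast rates under full information \citep{HLGS17,Mol20} and a better dependence on $d$ in bandits with bounded losses \citep{KRDP21}. \citet{ZT26} extend BOBW guarantees in the $\sqrt T$ setting to \emph{sharp} instances on infinite arm sets, where gaps grow linearly with distance. Instances on the ball are not sharp. That almost every linear objective grows at least quadratically on a given convex body is a known consequence of Alexandrov's theorem; see \citet{BDL11}.

\paragraph{Smoothed Adversaries}
Smoothed online learning usually adds fresh randomness in every round \citep{RST11,KMRWW18,HRS21}. Independent centered perturbations of the loss vectors would only act as extra noise here. Our model draws one vector for the whole game and leaves the variation over time to the adversary.

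\paragraph{Techniques}
We use the perturbed leader with Laplace noise \citep{KV05}, analyzed through its smoothed potential \citep{ALST14}. Linearly increasing weights are standard in the analysis of games \citep{ALLW18}, and dyadic intervals in adaptive regret \citep{DGS15}. Negative regret has been used to cancel estimation errors by \citet{LLWZ20}, and to absorb corrupted gradients of strongly convex losses by \citet{HZC22}. In our setting the losses are linear and the arm set is arbitrary.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
We identify arms with their features. The arm set $\gA\subset\sR^d$ is compact and spans $\sR^d$, and $K=|\gA|$ may be infinite. For $\theta\in\sR^d$ let
\[
\mu(\theta)=\min_{a\in\gA}\ip{\theta}{a},\qquad \Delta_\theta(a)=\ip{\theta}{a}-\mu(\theta),
\]
and let $a(\theta)$ be a measurable choice of minimizer. The function $\mu$ is concave. We write $q=\eps/(\eps-1)\ge2$, so that
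\[
\frac1\eps=1-\frac1q\qquad\text{and}\qquad\frac{\eps}{3\eps-2}=\frac{q}{q+2}\,.
\]
The norm $\|\cdot\|$ is Euclidean, and $f\lesssim g$ means $f\le cg$ for an absolute constant $c$.

The game lasts $T\ge2$ rounds. In round $t$, the environment uses the past arms, the past losses and its own randomness to choose a vector $\theta_t$ and loss distributions $(\nu_{t,a})_{a\in\gA}$. The learner plays $a_t\in\gA$ and observes $\ell_t\sim\nu_{t,a_t}$. We write $\E_{t-1}$ for the expectation given everything that precedes the learner's randomization in round $t$. The regret is
\[
\Reg=\max_{u\in\gA}\E\Big[\sum_{t=1}^T\ip{\theta_t}{a_t-u}\Big].
\]
The environment is \emph{stochastic} if $\theta_t=\theta$ and $\nu_{t,a}=\nu_a$ are fixed in advance.

\begin{defn}[Heavy-tailed Losses]\label{def:ht}
For all $t$ and $a$, the distribution $\nu_{t,a}$ has mean $\ip{\theta_t}{a}$ and satisfies $\E_{\ell\sim\nu_{t,a}}|\ell|^\eps\le\sigma$.
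\end{defn}
As in \citet{ZIL25}, the learner knows $\eps$, $\sigma$ and $T$. We set $\sigma=1$, so that $|\ip{\theta_t}{a}|\le1$. The general case follows on dividing the losses by $\sigma^{1/\eps}$.

\paragraph{Coordinates}
After a linear change of coordinates (Lemma~\ref{lem:spanner}), there are arms $v_1,\dots,v_m$ with $d\le m\le2d$ such that
\begin{equation}\label{eq:position}
\sum_{i=1}^m v_iv_i^\top=I\qquad\text{and}\qquad\|a\|\le1\quad\text{for all }a\in\gA.
\end{equation}
We use these coordinates in all upper bounds. The unit ball already satisfies \eqref{eq:position} with the standard basis. Note that $\theta=\sum_i\ip{\theta}{v_i}v_i$ and $\|\sum_iy_iv_i\|\le\|y\|$ for $y\in\sR^m$. We put $\Lambda=\log(2mT^3)\ge2$. The Gaussian width $w(\gA)=\E\max_{a\in\gA}\ip{G}{a}$, where $G\sim\mathcal N(0,I)$, is at most $\min\{\sqrt d,\sqrt{2\log K}\}$.

\begin{defn}[Generic Adversary]\label{def:generic}
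A $(\rho,D)$-generic adversary first fixes any sequence $\vartheta_1,\dots,\vartheta_T\in\sR^d$. One vector $\xi$ is then drawn from a density that is at most $D$ times the density of $\mathcal N(0,\rho^2I)$, and $\theta_t=\vartheta_t+\xi$ for every $t$. Subject to Definition~\ref{def:ht}, the distributions $\nu_{t,a}$ may depend on $\xi$ and on the history in any way.
\end{defn}
We measure performance by $\E_\xi[\Reg]$, where $\Reg$ is computed given $\xi$. Thus the comparator may depend on $\xi$. The factor $D$ allows, for example, truncated Gaussians and uniform distributions. Taking $\vartheta_t=0$ covers the Bayesian regret under any prior with bounded density.

\paragraph{Fallback Algorithm}
We use as a black box any algorithm whose regret is at most $R_T\le2T$ in every environment and for every horizon up to $T$. Theorem~2 of \citet{ZIL25}, whose proof uses only the conditional means and moments in Definition~\ref{def:ht}, provides one with
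\begin{equation}\label{eq:fallback}
R_T\lesssim\sqrt d\,\min\{\log K,\ d\log(3T)\}^{1/q}\,T^{1/\eps}.
\end{equation}
For the second entry of the minimum, run their algorithm on a $1/T$-net of $\gA$ in the norm whose unit ball is $\operatorname{conv}(\gA\cup-\gA)$.

\section{Challenges and Technical Insights}\label{sec:insights}

The first two subsections are informal, and the proofs do not rely on them.

\subsection{Heavy Tails Favor Distant Exploration}
The variance bound of \citet[Lemma~10]{ZIL25} for a sampling distribution $p$ contains the factor $(1-\|p\|_\infty)^{2-\eps}$. When $\eps<2$, this factor rewards a distribution that usually plays one arm and occasionally leaves it. It does not reward a distribution spread over many nearby arms.

The unit disk shows why. Suppose that we must separate two loss vectors of constant norm that form an angle $r$. An arm at angle $x\ge r$ from the optimum costs about $x^2$ per pull, and its two possible means differ by about $xr$. Detecting this difference takes $(xr)^{-q}$ pulls, at a total cost of $x^{2-q}r^{-q}$. For $q=2$ all arms are equally economical. For $q>2$ the distant arms are the cheapest.

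A learner that stays among the plausibly optimal arms has $x\approx r$ and pays $r^{2-2q}+Tr^2$, which is at least of order $T^{1/\eps}$. A learner that takes $x\approx1$ pays $r^{-q}+Tr^2$, which is $T^{q/(q+2)}$ for the best $r$.

\subsection{Challenges in the Adversarial Regime}
With only $r^{-q}$ exploratory samples, clipped loss estimates have bias of order $r$. In each round, the usual analysis charges $r\|x_t-u\|$ for this bias, where $x_t$ is the mean arm and $u$ is the comparator. An adversary can keep the leader moving, so these charges can add up to $rT$. This exceeds even the minimax rate, while our target is $r^2T$.

We give the $n$-th observation weight $n$ and follow the leader of the weighted average $\hat\theta$. This adds a term $-\frac12\Delta_{\hat\theta}(u)$ to the regret of each round. The net cost of the bias becomes
\begin{equation}\label{eq:net}
r\|a(\hat\theta)-u\|-\tfrac12\Delta_{\hat\theta}(u).
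\end{equation}
This is large only if $\hat\theta$ has two nearly optimal arms that are far apart, which a random shift makes unlikely.

There is a second obstacle. The noise may depend on the shift, so the adversary can steer both $\hat\theta$ and the times at which the learner restarts. We therefore bound the regret, path by path, in terms of a \emph{fixed} family of averages of the true loss vectors. Only then do we average over the shift.

\subsection{The Instability Modulus}
Motivated by \eqref{eq:net}, define
\begin{align}
\omega(\theta,r)&=\max_{a,b\in\gA}\big\{r\|a-b\|-\Delta_\theta(a)-\Delta_\theta(b)\big\}\label{eq:omega1}\\
&=\max_{\|\zeta\|\le r}\big\{2\mu(\theta)-\mu(\theta+\zeta)-\mu(\theta-\zeta)\big\}.\label{eq:omega2}
\end{align}
The two forms agree because $r\|a-b\|=\max_{\|\zeta\|\le r}\ip{\zeta}{b-a}$. The modulus is nondecreasing in $r$ and satisfies $0\le\omega(\theta,r)\le2r$. It is of order $r$ at an exact tie. By \eqref{eq:omega2} it is also a second difference of a concave function, so on average over $\theta$ it is of order $r^2$ for any arm set (Lemma~\ref{lem:gauss}).

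\section{A Sequence-dependent Regret Bound}\label{sec:main}

\subsection{Algorithm}
Algorithm~\ref{alg:base} is our base routine. Its parameter $N$ sets the amount of exploration, and its estimates have accuracy about $r_N=\sqrt m\,N^{-1/q}\le1$. It explores only the arms $v_i$, and it perturbs the leader along these same arms. This choice lets us bound the stability term by the penalty term. In each round the routine reports a \emph{charge} $c_n$, an observable proxy for the regret that is not due to exploration.

\begin{algorithm}[t]
\caption{Weighted Perturbed Leader with Distant Exploration}\label{alg:base}
\begin{algorithmic}[1]
\REQUIRE An integer $N\ge m^{q/2}$.
\STATE Set $\delta=N^{-1/q}$, $r_N=\sqrt m\,\delta$, $M=N^{1/\eps}$, $n_0=mN$ and $L_0=0$.
\FOR{$n=1,2,\dots$}
\STATE Set $\gamma_n=\min\{1,n_0/n\}$ and $\eta_n=n^2\delta$.
\STATE With probability $\gamma_n$: draw $i$ uniformly from $\{1,\dots,m\}$, play $v_i$, observe $\ell$, and set $g_n=(m/\gamma_n)\,\ell\,\ind{|\ell|\le M}\,v_i$.
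\STATE Otherwise: draw $z_1,\dots,z_m$ independently with density $e^{-|z|}/2$, put $Z=\sum_iz_iv_i$, play $a(L_{n-1}+\eta_nZ)$, and set $g_n=0$.
\STATE Set $L_n=L_{n-1}+ng_n$ and $\hat\theta_n=2L_n/(n(n+1))$.
\STATE Report $c_n=\omega(\hat\theta_{n-1},5\Lambda r_N)$ if $n>n_0$, and $c_n=0$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:meta} doubles $N$ whenever the charges exceed a budget comparable to the cost of exploration. Each copy of the routine is confined to an interval determined by its starting round. Let $I_1=\{1,\dots,T\}$. For $s\ge2$, let $I_s=\{s,\dots,s+2^j-1\}\cap I_1$, where $2^j$ is the largest power of two that divides $s-1$. Put $J=\lfloor\log_2T\rfloor+2\le2\Lambda$. These intervals have two properties.
\begin{itemize}
\item[(I1)] Every round lies in at most $J$ of them, since intervals with the same $j$ are disjoint.
\item[(I2)] A chain of them, each starting just after the previous one ends, has at most $J$ members, since $j$ increases along the chain.
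\end{itemize}

\begin{algorithm}[t]
\caption{Adaptive Algorithm for Heavy-tailed Linear Bandits}\label{alg:meta}
\begin{algorithmic}[1]
\REQUIRE A fallback algorithm with regret bound $R_T$. Play stops after round $T$.
\FOR{$N=\lceil m^{q/2}\rceil,\ 2\lceil m^{q/2}\rceil,\ 4\lceil m^{q/2}\rceil,\dots$}
\STATE Set $B=mN\Lambda^2$ and $U=0$.
\STATE If $B\ge R_T$, run the fallback algorithm in all remaining rounds.
\WHILE{$U\le B$}
\STATE Let $s$ be the next round. Start a new copy of Algorithm~\ref{alg:base} with parameter $N$.
\STATE Run it, adding its charges to $U$, until $I_s$ ends or $U>B$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Define the weighted averages of the loss vectors and their total instability by
\[
\bar\theta_{s,t}=\frac{\sum_{j=s}^t(j-s+1)\theta_j}{\sum_{j=s}^t(j-s+1)},\qquad
W_T(r)=\frac1J\sum_{s=1}^T\sum_{t\in I_s}\omega(\bar\theta_{s,t},r).
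\]
By (I1), the double sum has at most $JT$ terms.

\begin{thm}\label{thm:main}
Let $\Gamma=m\Lambda^2(10\Lambda\sqrt m)^q$. In every environment, and simultaneously for all $r\in(0,1]$, Algorithm~\ref{alg:meta} satisfies
\[
\Reg\lesssim\min\big\{R_T,\ \Gamma r^{-q}+\Lambda\,\E[W_T(r)]\big\}.
\]
\end{thm}
The proof is in Appendix~\ref{app:main}. The term $\Gamma r^{-q}$ is the price of estimating to accuracy $r$, and $W_T(r)$ is the price of acting at that accuracy. The bound does not charge for changes of the best arm as such.

We will choose $r$ as follows. Suppose that $\E[W_T(r)]\le Hr^\kappa$ for all $r\in(0,1]$, where $H\ge T$ and $\kappa\ge1$. Then
\begin{equation}\label{eq:tune}
\Reg\lesssim\Gamma^{\frac{\kappa}{q+\kappa}}(\Lambda H)^{\frac{q}{q+\kappa}},\qquad\text{and for $\kappa=2$,}\qquad\Reg\lesssim d\Lambda^3H^{\frac{\eps}{3\eps-2}}.
\end{equation}
If $\Gamma\le\Lambda H$, this follows by taking $r=(\Gamma/(\Lambda H))^{1/(q+\kappa)}$. Otherwise it follows from $\Reg\le2T$. The case $\kappa=2$ uses $\Gamma^{2/(q+2)}\le100m\Lambda^2$.

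\section{Generic Adversaries and Curved Arm Sets}\label{sec:apps}

All results in this section concern Algorithm~\ref{alg:meta} with the fallback \eqref{eq:fallback}, without further tuning. The proofs are in Appendix~\ref{app:apps}.

\subsection{Arbitrary Arm Sets}

\begin{thm}\label{thm:generic}
For every compact arm set and every $(\rho,D)$-generic adversary,
\[
\E_\xi[\Reg]\lesssim d\Lambda^3\Big(T\max\Big\{1,\frac{D\,w(\gA)}{\rho}\Big\}\Big)^{\frac{\eps}{3\eps-2}}.
\]
\end{thm}
The bound is uniform over arm sets in $\sR^d$ and involves neither a gap nor a curvature constant. The shift may also vanish with the horizon. For fixed $d$ and $D$, the bound is polynomially smaller than $T^{1/\eps}$ whenever $\rho\ge T^{-c}$ with $0\le c<(q-2)/q^2$.

\begin{coro}\label{cor:ae}
For every compact arm set and Lebesgue-almost every $\theta$, there is a constant $c(\gA,\theta)<\infty$ such that, for all $T\ge2$, every environment with $\theta_t\equiv\theta$ has $\Reg\le c(\gA,\theta)\,T^{\eps/(3\eps-2)}\log^3T$.
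\end{coro}

\subsection{Curved Arm Sets}
On the ball, ties occur only at $\theta=0$. It is therefore enough that the adversary stays away from the origin on average.

\begin{thm}\label{thm:ball}
Let $\gA$ be the unit ball, $\lambda\in(0,1]$ and $C\ge0$. Suppose that almost surely there is a unit vector $e$ with $\ip{\theta_t}{e}\ge\lambda$ in all but $C$ rounds. Then
\[
\Reg\lesssim d\Lambda^3\Big((T/\lambda)^{\frac{\eps}{3\eps-2}}+(C/\lambda)^{\frac{\eps}{2\eps-1}}\Big).
\]
\end{thm}
The adversary here is fully adaptive. To compare with earlier work, take $\lambda$ constant and $C=0$, and let $T_0=d^{1+q/2}$. Up to logarithms, the bounds of \citet{TSJ25} and \citet{ZIL25} equal $T(T_0/T)^{1/q}$, while ours equals $T(T_0/T)^{2/(q+2)}$. For $\eps<2$, ours is smaller throughout the range $T>T_0$ in which these bounds are nontrivial.

\begin{coro}\label{cor:growth}
Suppose that $\theta_t\equiv\theta$ and that $\Delta_\theta(a)\ge\lambda\|a-a(\theta)\|^k$ for all $a\in\gA$, where $k>1$ and $\lambda>0$. Let $k'=k/(k-1)$. Then, up to factors that depend on $d$, $\lambda$, $k$ and $\eps$,
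\[
\Reg=\wtO\big(T^{\min\{q/(q+k'),\,1/\eps\}}\big).
\]
\end{coro}
The first exponent is the smaller one exactly when $k<q$. Thus heavier tails enlarge the class of arm sets on which curvature helps.

\begin{rmk}\label{rmk:gap}
If $\theta_t\equiv\theta$ has a unique best arm and minimum gap $\Delta_{\min}>0$, then $\omega(\theta,\Delta_{\min}/2)=0$. Theorem~\ref{thm:main} gives $\Reg\lesssim\Gamma(2/\Delta_{\min})^q$. This is polylogarithmic in $T$, but it is weaker than the gap-dependent bound of \citet{ZIL25}, which scales as $\Delta_{\min}^{1-q}\log T$.
\end{rmk}

\section{Lower Bounds}\label{sec:lower}

One construction shows that Theorems~\ref{thm:generic} and~\ref{thm:ball} are tight. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $\gA$ be the unit ball in dimension $d\ge2$, and let $T\ge d^{1+q/2}$. There is a $(1/(32\sqrt d),2)$-generic adversary with $\vartheta_t\equiv e_1/4$ and $\|\xi\|\le1/8$ against which every algorithm has
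\[
\E_\xi[\Reg]\gtrsim\frac{d\,T^{\eps/(3\eps-2)}}{\log T}.
\]
For $d=2$, this adversary can be taken to be a mixture of stochastic environments.
\end{thm}
Hence the exponent in Theorem~\ref{thm:generic} is optimal, already for stochastic instances in the plane. The construction has $\ip{\theta_t}{e_1}\ge1/8$, so Theorem~\ref{thm:ball} with $\lambda=1/8$ and $C=0$ is optimal in both $d$ and $T$, up to logarithms. For $d>2$ the noise distributions depend on the history, as the adversarial model permits.

\begin{thm}\label{thm:lowerk}
Let $k\ge2$ and $\gA_k=\{(x,|x|^k):|x|\le1\}$. For every $T\ge2$ and every algorithm, there is a stochastic environment on $\gA_k$ with
\[
\Reg\gtrsim T^{\min\{q/(q+k'),\,1/\eps\}}.
\]
It satisfies the hypothesis of Corollary~\ref{cor:growth} with a constant $\lambda$ that depends only on $k$.
\end{thm}
For $k\ge q$, the loss vectors in this theorem converge to $(0,1/4)$ and force the full rate $T^{1/\eps}$. On a general arm set, staying away from the origin therefore cannot replace the random shift.

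\section{Conclusions and Future Works}

For $\eps<2$, the rate $T^{1/\eps}$ of heavy-tailed linear bandits comes from exceptional loss sequences. One random shift lowers it to $T^{\eps/(3\eps-2)}$ on every arm set, and the disk shows that no smaller exponent holds in general. This exponent is the same in the stochastic and adversarial regimes, and it can be attained without giving up the worst-case guarantee.

Several questions remain. We have not shown that the dependence on $\rho$ and $w(\gA)$ in Theorem~\ref{thm:generic} is optimal. We also do not know whether the factor $d$ on the ball is necessary when the noise distributions are fixed over time. Finally, one would like to combine our bounds with the sharper gap dependence discussed in Remark~\ref{rmk:gap}.

\appendix

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

Fix a comparator $u\in\gA$. A \emph{run} is one copy of Algorithm~\ref{alg:base}, and a \emph{level} consists of the runs with the same $N$. Inside a run that starts in round $s$, we index rounds by the local time $n$ and write $\bar\theta_n=\bar\theta_{s,s+n-1}$. The length $\tau\le T$ of the run is a stopping time. All statements about a run are conditional on the history at its start.

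\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (I2), a level has at most $J$ runs. Each charge is at most $10\Lambda r_N\le10\Lambda$, so the charges of a level sum to at most $B+10\Lambda$. By Lemma~\ref{lem:run}, the expected regret of a level, given its start, is at most
\[
12JmN\Lambda+6(B+10\Lambda)\lesssim B.
\]
Let $B^*$ be the last budget that Algorithm~\ref{alg:meta} computes. The budgets of the levels that are played sum to at most $2\min\{B^*,R_T\}$. The fallback is called only if $B^*\ge R_T$, and its conditional expected regret is then at most $R_T$. Hence
\begin{equation}\label{eq:budget}
\Reg\lesssim\E\min\{B^*,R_T\}.
\end{equation}
This proves $\Reg\lesssim R_T$.

Let $\mathcal E$ be the event that $\|\hat\theta_n-\bar\theta_n\|\le5\Lambda r_N$ in every run and for all $n_0\le n\le\tau$. There are at most $T^2$ pairs of a run and a local time. Lemma~\ref{lem:est} therefore gives $\sP(\mathcal E^c)\le2mT^2e^{-\Lambda}=1/T$. On $\mathcal E$, Lemma~\ref{lem:shift} gives $c_n\le2\omega(\bar\theta_{n-1},10\Lambda r_N)$ for $n>n_0$. Different rounds correspond to different terms of $W_T$, so the charges of a level sum to at most $2JW_T(10\Lambda r_N)$.

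Fix $r\in(0,1]$ and put $\bar B=\max\{\Gamma r^{-q},2JW_T(r)\}$. The inequality $B\ge\Gamma r^{-q}$ is equivalent to $10\Lambda r_N\le r$. Thus, on $\mathcal E$, a level with $B\ge\bar B$ never exceeds its budget. The first budget is at most $\Gamma\le\bar B$, so $B^*\le2\bar B$ on $\mathcal E$. The event $\mathcal E^c$ contributes at most $R_T/T\le2$ to \eqref{eq:budget}. Since $J\le2\Lambda$ and $\Gamma\ge1$, the theorem follows.
\end{proof}

\subsection{Properties of the Loss Estimates}
Write $g_n=\sum_iy_{n,i}v_i$, where $y_{n,i}$ is zero unless index $i$ is explored at time $n$.

\begin{lem}\label{lem:est}
With $\bar n=\max\{n,n_0\}$, we have
\begin{equation}\label{eq:moments}
|\E_{n-1}[y_{n,i}]-\ip{\theta_n}{v_i}|\le\delta,\qquad|y_{n,i}|\le\bar n\delta,\qquad\E_{n-1}[y_{n,i}^2]\le\bar n\delta^2.
\end{equation}
In particular, $\|\theta_n-\E_{n-1}[g_n]\|\le r_N$. For each $n\ge n_0$, the error $\mathrm{err}_n=\|\hat\theta_n-\bar\theta_n\|\,\ind{n\le\tau}$ satisfies
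\[
\E[\mathrm{err}_n]\le3r_N\qquad\text{and}\qquad\sP(\mathrm{err}_n>5\Lambda r_N)\le2me^{-\Lambda}.
\]
\end{lem}
\begin{proof}
Clipping at $M$ changes the mean of a loss by at most $M^{1-\eps}=\delta$. It leaves a second moment of at most $M^{2-\eps}=N\delta^2$. Index $i$ is explored with probability $\gamma_n/m=N/\bar n$, and $M=N\delta$. These facts give \eqref{eq:moments}, and the bound on the bias follows from \eqref{eq:position}.

Fix $n\ge n_0$ and $i$. For $j\le n$ let $X_j=jy_{j,i}\ind{j\le\tau}/(n^2\delta)$, and let $S_i=\sum_{j\le n}(X_j-\E_{j-1}X_j)$. By \eqref{eq:moments}, $|X_j|\le1$ and $\E_{j-1}X_j^2\le1/n$. Hence $\E S_i^2\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we also have $\E e^{\pm S_i}\le e$, and so $\sP(|S_i|>1+\Lambda)\le2e^{-\Lambda}$.

On $\{n\le\tau\}$, the vector $\hat\theta_n-\bar\theta_n$ is a combination of the $v_i$ whose $i$-th coefficient satisfies
\[
\Big|\frac{2}{n(n+1)}\sum_{j\le n}j\big(y_{j,i}-\ip{\theta_j}{v_i}\big)\Big|\le\delta(1+2|S_i|).
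\]
The two claims follow from \eqref{eq:position}, using $\E(1+2|S_i|)^2\le9$ for the first and $3+2\Lambda\le5\Lambda$ for the second.
\end{proof}

\subsection{Bounding the Regret of a Run}

\begin{lem}\label{lem:run}
Every run satisfies $\E\big[\sum_{n\le\tau}\ip{\theta_n}{a_n-u}\big]\le12mN\Lambda+6\,\E\big[\sum_{n\le\tau}c_n\big]$.
\end{lem}
\begin{proof}
Let $\E_Z$ denote the expectation over a fresh copy of $Z$. Define
\[
\Psi(L,\eta)=\E_Z[\mu(L+\eta Z)],\qquad Q_n=\frac{\ip{L_n}{u}-\Psi(L_n,\eta_n)}{n}.
\]
Jensen's inequality gives $\Psi(L,\eta)\le\mu(L)$, so
\begin{equation}\label{eq:Qlower}
Q_n\ge\frac{n+1}{2}\,\Delta_{\hat\theta_n}(u)\ge0.
\end{equation}
Fix a time $n>n_0$ of the run, and put
\[
a_Z=a(L_{n-1}+\eta_nZ),\quad x_n=\E_Z[a_Z],\quad x_n^+=\E_Z[a(L_n+\eta_nZ)],\quad h_n=-\E_Z\ip{Z}{a_Z}.
\]
By Lemma~\ref{lem:est},
\begin{equation}\label{eq:decomp}
\E_{n-1}\ip{\theta_n}{a_n-u}\le\underbrace{\E_{n-1}\ip{g_n}{x_n-u}}_{\text{Leader Regret}}+\underbrace{r_N\|x_n-u\|}_{\text{Bias Term}}+\underbrace{2\gamma_n}_{\text{Exploration Term}}.
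\end{equation}

\paragraph{Bounding Stability Term}
We first show that
\begin{equation}\label{eq:stab}
h_n\ge0\qquad\text{and}\qquad\E_{n-1}\ip{g_n}{x_n-x_n^+}\le2\delta h_n.
\end{equation}
Write $h_n=\sum_ih_{n,i}$ with $h_{n,i}=-\E_Z[z_i\ip{v_i}{a_Z}]$. Fix $i$ and all coordinates of $z$ except $z_i$. Since $\ip{L-L'}{a(L)-a(L')}\le0$ for all $L,L'$, the quantity $-\ip{v_i}{a_Z}$ is a nondecreasing function of $z_i$. Let $f(z_i)$ be this function minus its value at $z_i=0$.

Given the sign of $z_i$, the variable $|z_i|$ has mean one, and $|f(z_i)|$ is nondecreasing in $|z_i|$. Chebyshev's association inequality therefore gives $\E|f(z_i)|\le\E[z_if(z_i)]$. For $|\alpha|\le1$, a change of variables gives
\[
\big|\E[f(z_i+\alpha)-f(z_i)]\big|=\big|\E\big[f(z_i)\big(e^{|z_i|-|z_i-\alpha|}-1\big)\big]\big|\le2|\alpha|\,\E[z_if(z_i)].
\]
Because $\E z_i=0$, the average of $\E[z_if(z_i)]$ over the other coordinates is $h_{n,i}$. In particular, $h_{n,i}\ge0$.

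If $g_n=y_{n,i}v_i$, then passing from $L_{n-1}$ to $L_n$ shifts $z_i$ by $\alpha=y_{n,i}/(n\delta)$, and $|\alpha|\le1$ by \eqref{eq:moments}. At most one $y_{n,i}$ is nonzero, so
\[
\ip{g_n}{x_n-x_n^+}\le\sum_i\frac{2y_{n,i}^2}{n\delta}\,h_{n,i}.
\]
Now \eqref{eq:stab} follows from $\E_{n-1}y_{n,i}^2\le n\delta^2$.

\paragraph{Bounding Leader Regret}
The inequality $\mu(L')\le\mu(L)+\ip{L'-L}{a(L)}$ holds for all $L,L'$. Applying it twice gives
\begin{align*}
\Psi(L_{n-1},\eta_{n-1})&\le\Psi(L_{n-1},\eta_n)+(\eta_n-\eta_{n-1})h_n\\
&\le\Psi(L_n,\eta_n)-n\ip{g_n}{x_n^+}+2n\delta h_n.
\end{align*}
We rearrange, subtract $n\ip{g_n}{u}=\ip{L_n-L_{n-1}}{u}$, and divide by $n$. This yields
\[
\ip{g_n}{x_n^+-u}\le Q_{n-1}-Q_n-\frac{Q_{n-1}}{n}+2\delta h_n.
\]
The term $-Q_{n-1}/n$ is the gain from the increasing weights. By \eqref{eq:Qlower} and \eqref{eq:stab},
\begin{equation}\label{eq:leader}
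\text{Leader Regret}\le Q_{n-1}-\E_{n-1}[Q_n]-\tfrac12\Delta_{\hat\theta_{n-1}}(u)+4\delta h_n.
\end{equation}

\paragraph{Bounding Penalty Term}
Let $\hat a=a(\hat\theta_{n-1})$. The arm $a_Z$ is optimal for $\hat\theta_{n-1}+\frac{2n\delta}{n-1}Z$, and $n\ge2$. Hence
\[
\Delta_{\hat\theta_{n-1}}(a_Z)\le4\delta\|Z\|\,\|a_Z-\hat a\|.
\]
The event $\mathcal G=\{\max_i|z_i|\le\Lambda\}$ fails with probability at most $me^{-\Lambda}=1/(2T^3)$. On $\mathcal G$ we have $\delta\|Z\|\le\Lambda r_N$. Using the pair $(a_Z,\hat a)$ in \eqref{eq:omega1}, we get
\begin{equation}\label{eq:local}
c_n\ge5\Lambda r_N\|a_Z-\hat a\|-\Delta_{\hat\theta_{n-1}}(a_Z)\ge\Lambda r_N\|a_Z-\hat a\|\qquad\text{on }\mathcal G.
\end{equation}
We have $\E Z=0$, $\E\|Z\|^2\le2m$ and $r_N\le1$. Applying \eqref{eq:local} on $\mathcal G$ and the Cauchy--Schwarz inequality on its complement gives
\begin{equation}\label{eq:penalty}
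\delta h_n=\delta\,\E_Z\ip{Z}{\hat a-a_Z}\le c_n+2\delta\sqrt{2m\,\sP(\mathcal G^c)}\le c_n+2/T.
\end{equation}

\paragraph{Bounding Bias Term}
By \eqref{eq:local}, $r_N\|x_n-\hat a\|\le c_n+2\,\sP(\mathcal G^c)\le c_n+1/T$. The pair $(\hat a,u)$ in \eqref{eq:omega1} gives $2r_N\|\hat a-u\|-\Delta_{\hat\theta_{n-1}}(u)\le c_n$. Therefore
\begin{equation}\label{eq:bias}
\text{Bias Term}\le\tfrac12\Delta_{\hat\theta_{n-1}}(u)+\tfrac32c_n+1/T.
\end{equation}

\paragraph{Overall Regret}
Insert \eqref{eq:leader}, \eqref{eq:penalty} and \eqref{eq:bias} into \eqref{eq:decomp}. The gap of the comparator cancels, leaving
\[
\E_{n-1}\ip{\theta_n}{a_n-u}\le Q_{n-1}-\E_{n-1}[Q_n]+6c_n+9/T+2\gamma_n.
\]
We sum over $n_0<n\le\tau$. Whether $n\le\tau$ is known before time $n$, and $Q_\tau\ge0$. Hence the terms in $Q$ contribute at most $\E[Q_{n_0}\ind{n_0\le\tau}]$ in expectation. Since $\Psi(L,\eta)\ge\mu(L)-\eta\E\|Z\|$,
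\[
Q_{n_0}\le n_0\Delta_{\hat\theta_{n_0}}(u)+n_0\delta\sqrt{2m}\le n_0\big(2+2\|\hat\theta_{n_0}-\bar\theta_{n_0}\|+\sqrt2\big).
\]
By Lemma~\ref{lem:est}, this contribution is at most $10n_0$. The first $n_0$ rounds cost at most $2n_0$, and $\sum_{n_0<n\le T}2\gamma_n\le2n_0\log T$. The lemma follows because $12n_0+9+2n_0\log T\le12n_0\Lambda$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Each $\bar\theta_{s,t}$ is a deterministic vector plus $\xi$. Since $\omega\ge0$, the density bound and Lemma~\ref{lem:gauss} give $\E_\xi[W_T(r)]\le2TD\,w(\gA)r^2/\rho$. Apply Theorem~\ref{thm:main} given $\xi$, average over $\xi$, and choose $r$ as in \eqref{eq:tune} with $H=2T\max\{1,Dw(\gA)/\rho\}$.
\end{proof}

\begin{lem}\label{lem:gauss}
For all $\vartheta\in\sR^d$ and $\rho,r>0$, and for $G\sim\mathcal N(0,I)$,
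\[
\E[\omega(\vartheta+\rho G,r)]\le\frac{\pi\,w(\gA)\,r^2}{2\rho}.
\]
\end{lem}
\begin{proof}
Fix $\theta$. The function $f(\zeta)=2\mu(\theta)-\mu(\theta+\zeta)-\mu(\theta-\zeta)$ is convex and even. By \eqref{eq:omega2}, $\omega(\theta,r)=f(re)$ for some unit vector $e$. Let $\eta=r\sqrt{\pi/2}$, and let $G'$ be an independent copy of $G$. Two applications of Jensen's inequality give
\[
\E f(\eta G')\ge\E f\big(\eta\ip{G'}{e}e\big)=\E f\big(\eta|\ip{G'}{e}|\,e\big)\ge f(re).
\]
Thus $\omega(\theta,r)\le2\mu(\theta)-2\E\mu(\theta+\eta G')$. Put $\theta=\vartheta+\rho G$ and $\rho'=\sqrt{\rho^2+\eta^2}$. Then
\[
\E[\omega(\vartheta+\rho G,r)]\le2\,\E[\mu(\vartheta+\rho G)-\mu(\vartheta+\rho'G)]\le-2(\rho'-\rho)\,\E\mu(G),
\]
because $\mu$ is superadditive and positively homogeneous. Finally, $-\E\mu(G)=w(\gA)$ and $\rho'-\rho\le\eta^2/(2\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
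Alexandrov's theorem states that a finite concave function on $\sR^d$ has a second-order Taylor expansion at almost every point \citep[Section~6.4]{EG92}. At such a point $\theta$ of $\mu$, \eqref{eq:omega2} gives $\omega(\theta,r)=\gO(r^2)$ as $r\to0$. Since also $\omega(\theta,r)\le2r$, there is $c\ge1$ with $\omega(\theta,r)\le cr^2$ for all $r$. Apply \eqref{eq:tune} with $H=cT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Here $\mu(\theta)=-\|\theta\|$. By \eqref{eq:omega2} and the parallelogram law,
\[
\omega(\theta,r)\le2\sqrt{\|\theta\|^2+r^2}-2\|\theta\|\le r^2/\|\theta\|.
\]
Let $C_s$ be the number of exceptional rounds in $I_s$, so that $\sum_sC_s\le JC$ by (I1). For $t\in I_s$ and $n=t-s+1$, these rounds have total weight at most $2C_s/n$ in $\bar\theta_{s,t}$. Every round has $\ip{\theta_j}{e}\ge-1\ge\lambda-2$. Hence $\|\bar\theta_{s,t}\|\ge\lambda-4C_s/n$, which is at least $\lambda/2$ once $n\ge8C_s/\lambda$. Using $\omega\le2r$ for smaller $n$, we obtain
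\[
W_T(r)\le\frac{2Tr^2}{\lambda}+\frac{16Cr}{\lambda}.
\]
As in \eqref{eq:tune}, we may assume $\Gamma\le\Lambda T/\lambda$. In Theorem~\ref{thm:main}, take
\[
r=\min\Big\{\Big(\frac{\Gamma\lambda}{\Lambda T}\Big)^{\frac1{q+2}},\Big(\frac{\Gamma\lambda}{\Lambda C}\Big)^{\frac1{q+1}}\Big\},
\]
omitting the second entry if $C=0$. This gives
\[
\Reg\lesssim\Gamma^{\frac2{q+2}}(\Lambda T/\lambda)^{\frac q{q+2}}+\Gamma^{\frac1{q+1}}(\Lambda C/\lambda)^{\frac q{q+1}}.
\]
It remains to note that $\Gamma^{1/(q+1)}\le\Gamma^{2/(q+2)}\le100m\Lambda^2$ and $q/(q+1)=\eps/(2\eps-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
By \eqref{eq:omega1} and the triangle inequality through $a(\theta)$,
\[
\omega(\theta,r)\le2\max_{x\ge0}(rx-\lambda x^k)\le2\lambda^{-1/(k-1)}r^{k'}.
\]
The exponent $q/(q+k')$ follows from \eqref{eq:tune} with $\kappa=k'$. The exponent $1/\eps$ follows from $\Reg\lesssim R_T$.
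\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

Both constructions hide the unknown part of the mean in rare spikes, as in \citet{BCL13}. Here the probability of a spike depends on the arm and is very small near the optimum.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\rho=\frac1{32\sqrt d},\qquad\beta=\sqrt{2\log(32T)},\qquad\delta=\frac{T^{-1/(q+2)}}{32\beta}.
\]
The condition on $T$ gives $\delta<\rho$. Draw independent vectors $\theta'\sim\mathcal N(e_1/4,(\rho^2-\delta^2)I)$ and $\zeta\sim\mathcal N(0,\delta^2I)$. Put $\theta=\theta'+\zeta$ and $\xi=\theta-e_1/4$, so that $\xi\sim\mathcal N(0,\rho^2I)$.

\paragraph{An Idealized Environment}
We first ignore the moment condition. Some rounds will be called \emph{spikes}. Let $\Pi_t$ be the orthogonal projection onto the subspace orthogonal to $\theta'$ and to all arms played in spikes up to round $t$. Then $\Pi_t\theta=\Pi_t\zeta$. If arm $a$ is played in round $t$, draw a spike indicator $b_t$ with mean $p_t(a)=(2\beta\delta\|\Pi_{t-1}a\|)^q\le1$, and return
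\begin{equation}\label{eq:hard}
\ell_t=\ip{(I-\Pi_{t-1})\theta}{a}+\frac{b_t}{p_t(a)}\ip{\Pi_{t-1}\theta}{a}.
\end{equation}
The last term is taken to be zero if $p_t(a)=0$. The mean of this loss is $\ip\theta a$.

Let $\gH_t$ be generated by $\theta'$, the learner's randomness, the arms and spike indicators up to round $t$, and $(I-\Pi_t)\theta$. The losses observed up to round $t$ are $\gH_t$-measurable. We claim that
\begin{equation}\label{eq:posterior}
\text{given $\gH_t$, the vector $\Pi_t\theta$ has distribution }\mathcal N(0,\delta^2\Pi_t).
\end{equation}
This holds for $t=0$. Given $\gH_{t-1}$, the pair $(a_t,b_t)$ is independent of $\Pi_{t-1}\theta$. A spike reveals only the component of this isotropic Gaussian along $\Pi_{t-1}a_t$, which is independent of the remaining components. So \eqref{eq:posterior} follows by induction.

\paragraph{The Actual Environment}
Condition $(\theta',\zeta)$ on $\|\xi\|\le1/8$, so that $1/8\le\|\theta\|\le3/8$. Use the loss \eqref{eq:hard} for every arm with
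\begin{equation}\label{eq:small}
|\ip{\Pi_{t-1}\theta}{a}|\le\beta\delta\|\Pi_{t-1}a\|=\tfrac12p_t(a)^{1/q}.
\end{equation}
Give all other arms the deterministic loss $\ip\theta a$, with no spike. Under \eqref{eq:small}, the last term of \eqref{eq:hard} has $L^\eps$ norm at most $1/2$. Hence Definition~\ref{def:ht} holds. By Markov's inequality, $\sP(\|\xi\|>1/8)\le64d\rho^2=1/16$, so this adversary is $(\rho,2)$-generic.

The two environments can be coupled to agree whenever $\|\xi\|\le1/8$ and every played arm satisfies \eqref{eq:small}. The regret of each round is nonnegative. It therefore suffices to bound from below the regret that the idealized environment produces on this event.

\paragraph{Bounding the Regret}
Let $a^*=-\theta/\|\theta\|$, and put
\[
S=\sum_{t\le T}\|a_t-a^*\|^2,\qquad V_t=\sum_{j\le t}\|\Pi_{j-1}a_j\|^2,\qquad\bar V=2050\,Td\delta^2.
\]
In the idealized environment, each of the following events has probability at most $1/16$.
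\begin{enumerate}
\item $\|\xi\|>1/8$. This was shown above.
\item $\|\zeta\|^2>16d\delta^2$. This is Markov's inequality.
\item Some played arm violates \eqref{eq:small}. By \eqref{eq:posterior}, the probability is at most $2Te^{-\beta^2/2}=1/16$.
\item $\|\Pi_T\theta\|^2<10^{-3}\delta^2\operatorname{rank}\Pi_T$. This follows from \eqref{eq:posterior} and the Chernoff bound $\sP(\chi_j^2\le xj)\le(ex)^{j/2}$ for $j\ge1$ and $x=10^{-3}$.
\item $V_T\le\bar V$ and there are at least $d/2$ spikes. Since $q\ge2$ and $\|a_t\|\le1$,
\[
\E\sum_tb_t\ind{V_t\le\bar V}=\E\sum_tp_t(a_t)\ind{V_t\le\bar V}\le(2\beta\delta)^q\bar V.
\]
Markov's inequality bounds the probability by $4100(2\beta\delta)^qT\delta^2\le4100\cdot16^{-q}/1024<1/16$.
\end{enumerate}

Next, condition on $\gH_T$, which fixes all played arms. By \eqref{eq:posterior}, the reflection $\theta\mapsto\theta-2\Pi_T\theta$ preserves the conditional distribution of $\theta$. It also preserves $\|\theta\|$ and $\|\Pi_T\theta\|$, and it moves $a^*$ by $2\|\Pi_T\theta\|/\|\theta\|$. The values of $S$ before and after the reflection therefore sum to at least $2T\|\Pi_T\theta\|^2/\|\theta\|^2$. Consequently,
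\begin{equation}\label{eq:reflect}
S\ge T\|\Pi_T\theta\|^2/\|\theta\|^2
\end{equation}
with probability at least $1/2$.

With probability at least $1/2-5/16=3/16$, inequality \eqref{eq:reflect} holds and none of the five events occurs. We distinguish two cases on this event.
\begin{itemize}
\item Suppose that $V_T>\bar V$. We have $\|\Pi_{t-1}a^*\|^2\le64\|\zeta\|^2\le1024d\delta^2$ for all $t$. Hence $V_T\le2S+2048\,Td\delta^2$, and so $S\ge Td\delta^2$.
\item Suppose that $V_T\le\bar V$. Then there are fewer than $d/2$ spikes, so $\operatorname{rank}\Pi_T\ge\lfloor d/2\rfloor\ge d/3$. By \eqref{eq:reflect}, $S\ge Td\delta^2/3000$.
\end{itemize}
On the ball, $\Delta_\theta(a)\ge\frac12\|\theta\|\,\|a-a^*\|^2$, so the regret on this event is at least $S/16$. Thus $\E_\xi[\Reg]\gtrsim Td\delta^2\gtrsim dT^{q/(q+2)}/\log T$.

\paragraph{The Case $d=2$}
The loss distributions do not change before the first spike. After it, $\Pi_t=0$ and $\theta$ is $\gH_t$-measurable, so no step above depends on the later losses. We may therefore keep the distributions of the first round throughout. Given $(\theta',\zeta)$, this environment is stochastic.
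\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerk}]
Let
\[
\alpha=\min\Big\{\frac{q}{q+k'},\frac1\eps\Big\},\qquad\delta=\tfrac12T^{-(1-\alpha)/k'},\qquad x_0=\delta^{1/(k-1)}.
\]
Then $\delta x_0=x_0^k=2^{-k'}T^{\alpha-1}$. Choose one of $\theta^\pm=(\pm\delta,1/4)$ uniformly at random. Give the arm $(x,|x|^k)$ the loss $|x|^k/4\pm b\delta x/p(x)$, where the spike indicator $b$ has mean $p(x)=(2\delta|x|)^q$. For $x=0$ the loss is zero. The means are correct, and the $L^\eps$ norms are at most $3/4$.

For $k\ge2$, the function $|x|^k$ is uniformly convex of order $k$. Hence the gap at $x$ is at least $c_k|x-x^*|^k$, where $x^*$ is the minimizer and $c_k>0$ depends only on $k$. The map from $x$ to its arm is Lipschitz, also in the coordinates \eqref{eq:position}, so the growth hypothesis holds.

Let $\tau$ be the round of the first spike, or $T$ if there is none. The time $\tau$ and the choices $x_1,\dots,x_\tau$ are independent of the sign. Under either sign, the best mean loss is at most $-\delta x_0+x_0^k/4=-\frac34x_0^k$. Averaged over the sign, the regret is therefore at least $Y/4$, where
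\[
Y=\E\sum_{t\le\tau}\max\{|x_t|,x_0\}^k.
\]
If a spike occurs with probability at most $1/2$, then $Y\ge Tx_0^k/2\ge T^\alpha/8$. Otherwise,
\[
\tfrac12\le\E\sum_{t\le\tau}(2\delta|x_t|)^q\le(2\delta)^q\,x_0^{-\max\{k-q,0\}}\,Y.
\]
For $k\le q$ this gives $Y\ge\frac12(2\delta)^{-q}=\frac12T^\alpha$. For $k>q$ it gives $Y\ge2^{-q-1}x_0^{k(1-q)}\ge\frac14T^{1/\eps}$. In all cases, one of the two signs has regret at least $T^\alpha/32$.
\end{proof}

\section{Auxiliary Lemmas}

The first lemma is the known existence of small volumetric spanners \citep{HK16}. We include the determinant argument of \citet{BMV23}.

\begin{lem}\label{lem:spanner}
After an invertible linear change of coordinates, every compact spanning set $\gA\subset\sR^d$ satisfies \eqref{eq:position} with $m=2d$, repetitions being allowed.
\end{lem}
\begin{proof}
Choose $v_1,\dots,v_{2d}\in\gA$ to maximize $\det\sum_iv_iv_i^\top$, and change coordinates so that this matrix is $I$. For every $a\in\gA$ and every $i$, maximality gives
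\[
1\ge\det(I-v_iv_i^\top+aa^\top)=(1-\|v_i\|^2)(1+\|a\|^2)+\ip{a}{v_i}^2.
\]
Summing over $i$ yields $2d\ge d(1+\|a\|^2)+\|a\|^2$, so $\|a\|\le1$.
\end{proof}

\begin{lem}\label{lem:shift}
For all $\theta,\theta'\in\sR^d$ and $r\ge0$, we have $\omega(\theta',r)\le2\,\omega(\theta,r+\|\theta'-\theta\|)$.
\end{lem}
\begin{proof}
Let $f(\zeta)=\ip{\theta+\zeta}{a(\theta)}-\mu(\theta+\zeta)\ge0$. By \eqref{eq:omega2}, $f(\zeta)\le f(\zeta)+f(-\zeta)\le\omega(\theta,\|\zeta\|)$. With $y=\theta'-\theta$ and $\|\zeta\|\le r$,
\[
2\mu(\theta')-\mu(\theta'+\zeta)-\mu(\theta'-\zeta)=f(y+\zeta)+f(y-\zeta)-2f(y)\le2\,\omega(\theta,\|y\|+r).\qedhere
\]
\end{proof}

\end{document}
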